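\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Short Convergence Proof of the Feasible Conjugate Gradient Method for $\mathcal B$-Eigenpairs of Symmetric Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the global convergence theorem of Xu, Li and Li for their feasible conjugate gradient (FCG) method. The theorem follows from one inequality, valid at every iteration, between the residual, the length of the step and the angles of two successive search directions. No upper bound on the directions is needed. The same inequality gives an $O(\epsilon^{-2})$ iteration bound. Together with the classical inequalities of {\L}ojasiewicz and Carleman, it also shows that the whole sequence of iterates converges to a $\mathcal B$-eigenvector.
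\end{abstract}

\section{Introduction}

Let $\mathbb S^{[m,n]}$ be the space of real symmetric tensors of order $m$ and dimension $n$. For $\mathcal A=(a_{i_1\ldots i_m})\in\mathbb S^{[m,n]}$ and $x\in\mathbb R^n$, the number $\mathcal Ax^m$ and the vector $\mathcal Ax^{m-1}$ are given by
\[
\mathcal Ax^m=\sum_{i_1,\ldots,i_m}a_{i_1\ldots i_m}x_{i_1}\cdots x_{i_m},\qquad
(\mathcal Ax^{m-1})_i=\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}.
\]
Thus $\nabla(\mathcal Ax^m)=m\mathcal Ax^{m-1}$. Throughout, we fix $\mathcal A\in\mathbb S^{[m,n]}$ and a tensor $\mathcal B\in\mathbb S^{[m',n]}$ of even order that is positive definite, i.e., $\mathcal Bx^{m'}>0$ for $x\ne0$. The orders $m$ and $m'$ may differ. The Euclidean norm is written $\|\cdot\|$.

Tensor eigenvalues go back to \citet{Qi05} and \citet{Lim05}, and their generalized version to \citet{CPZ09}. We work with the following form.

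\begin{definition}
\citep{CDN14} A pair $(x,\lambda)\in\mathbb R^n\times\mathbb R$ satisfying
\[
\mathcal Ax^{m-1}=\lambda\mathcal Bx^{m'-1},\qquad \mathcal Bx^{m'}=1
\]
is a $\mathcal B$-eigenpair of $\mathcal A$, with $\mathcal B$-eigenvector $x$ and $\mathcal B$-eigenvalue $\lambda$.
\end{definition}

Many methods are available for computing such pairs. \citet{KM11,KM14} developed shifted power methods; \citet{CDN14} used semidefinite relaxations; \citet{CCQ16} applied a limited memory BFGS method to hypergraph tensors. \citet{XLL23} proposed the feasible conjugate gradient (FCG) method studied here. It adapts the modified Polak--Ribi\`ere--Polyak (PRP) method of \citet{ZZL06} for unconstrained optimization. In the unconstrained setting, \citet{LZ14} examined the global and local convergence of that method under the standard Armijo condition, and \citet{CR22} obtained iteration bounds for conjugate gradient methods with a restart test.

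The main theorem of \citet[Theorem 2]{XLL23} says that the residuals of the FCG method have lower limit zero. Its proof follows the scheme of \citet{ZZL06}. One supposes that the residuals stay away from zero, and bounds the search directions by an eventually contractive recursion and a geometric series. One then reaches a contradiction in two separate cases, according to the lower limit of the steplengths.

In this paper, we prove the theorem directly and under the same hypotheses. We start from the same two standard estimates, namely the Taylor bound for a rejected trial step and the triangle inequality for the PRP direction. Our observation is that the first absorbs the additive term in the second. The recursion becomes purely multiplicative (Lemma~\ref{lem:key}), and the theorem can be read off from it. The boundedness lemma and the two limiting cases are no longer needed, and nothing beyond elementary calculus is used.

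\citet[Theorem 3]{XLL23} also state, as a direct consequence, that every accumulation point of the iterates is a $\mathcal B$-eigenvector. A zero lower limit by itself gives this for only one accumulation point. We supply a proof of the full statement by showing that the iterates converge. Only this further result uses the inequalities of {\L}ojasiewicz and Carleman. The use of the former for descent methods follows \citet{AMA05}; see \citet{CCQ16} and \citet{KP19} for its use in tensor eigenvalue problems.

Section~\ref{sec:fcg} recalls the method, Section~\ref{sec:conv} contains the convergence proofs, and Section~\ref{sec:conc} concludes.

\section{The Feasible Conjugate Gradient Method}\label{sec:fcg}

The FCG method is a descent method for the problem
\[
\min\ f(x):=\frac1m\mathcal Ax^m\quad\text{s.t.}\quad x\in\mathbb B:=\{x\in\mathbb R^n\mid\mathcal Bx^{m'}=1\}.
\]
The set $\mathbb B$ is compact and does not contain the origin. Define
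\[
P(x):=\frac{x}{(\mathcal Bx^{m'})^{1/m'}},\qquad h(x):=f(P(x)),\qquad
F(x):=\mathcal Ax^{m-1}-(\mathcal Ax^m)\,\mathcal Bx^{m'-1}.
\]
These maps are real analytic on $\mathbb R^n\setminus\{0\}$, and $P$ takes its values in $\mathbb B$. Since $h(x)=\frac1m\mathcal Ax^m(\mathcal Bx^{m'})^{-m/m'}$, we have
\begin{equation}\label{eq:onB}
P(x)=x,\qquad \nabla h(x)=F(x),\qquad F(x)^\top x=0,\qquad\forall x\in\mathbb B.
\end{equation}
A point $x\in\mathbb B$ is a $\mathcal B$-eigenvector exactly when the residual $F(x)$ vanishes, and its eigenvalue is then $\mathcal Ax^m$.

The next proposition is Taylor's theorem made uniform by compactness. For tangent steps, a bound of the type \eqref{eq:taylor} appears in \citet{BAC19}.

\begin{proposition}\label{prp:L}
There is $L>0$ such that, for all $x\in\mathbb B$ and $v\neq-x$, the point $x^+=P(x+v)$ satisfies
\begin{gather}
f(x^+)\le f(x)+F(x)^\top v+L\|v\|^2,\label{eq:taylor}\\
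\|F(x^+)-F(x)\|\le L\|v\|,\qquad \|x^+-x\|\le L\|v\|.\label{eq:lip}
\end{gather}
\end{proposition}

\begin{proof}
Let $\eta=\frac12\min_{x\in\mathbb B}\|x\|$. The closed $\eta$-neighborhood of $\mathbb B$ is compact and avoids the origin, so $\nabla^2h$ and the Jacobians of $F\circ P$ and $P$ are bounded on it. For $\|v\|\le\eta$, the estimates therefore follow from Taylor's theorem and \eqref{eq:onB}. For $\|v\|>\eta$, they hold after enlarging $L$, because $1<\|v\|/\eta$ and $f$, $F$ and $\|\cdot\|$ are bounded on $\mathbb B$.
\end{proof}

Write $g_k=F(x_k)$ and $y_k=g_{k+1}-g_k$. The search directions of the method are
\begin{equation}\label{eq:dir}
d_0=-g_0,\qquad
d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^\top y_k)\,d_k-(g_{k+1}^\top d_k)\,y_k}{\|g_k\|^2},
\end{equation}
and a steplength $\alpha>0$ is accepted if
\begin{equation}\label{eq:armijo}
f(P(x_k+\alpha d_k))\le f(x_k)+\sigma_1\alpha\,g_k^\top d_k-\sigma_2\alpha^2\|d_k\|^2 .
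\end{equation}

\begin{algorithm}[H]
\caption{(The FCG method of Xu, Li and Li).}\label{alg}
\begin{algorithmic}[1]
\State Choose $\rho,\sigma_1\in(0,1)$, $\sigma_2,\delta>0$ and $x_0\in\mathbb B$. Set $k=0$ and $\lambda_0=\mathcal Ax_0^m$.
\While{$g_k\ne0$}
\State Form $d_k$ from \eqref{eq:dir}.
\State Take as $\alpha_k$ the first of $\delta,\delta\rho,\delta\rho^2,\ldots$ for which \eqref{eq:armijo} holds.
\State Set $x_{k+1}=P(x_k+\alpha_kd_k)$ and $\lambda_{k+1}=\mathcal Ax_{k+1}^m$, and increase $k$ by one.
\EndWhile
\end{algorithmic}
\end{algorithm}

The fraction in \eqref{eq:dir} is orthogonal to $g_{k+1}$. Hence
\begin{equation}\label{eq:descent}
g_k^\top d_k=-\|g_k\|^2,\qquad\text{and so}\qquad\|d_k\|\ge\|g_k\|.
\end{equation}

\begin{remark}
All trial points are defined: if $g_k\ne0$ and $\alpha>0$, then $g_k^\top(x_k+\alpha d_k)=-\alpha\|g_k\|^2\ne0$, so $x_k+\alpha d_k\ne0$. The first sentence in the proof of Lemma~\ref{lem:key} shows that step 4 ends after finitely many trials.
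\end{remark}

\section{Convergence Analysis}\label{sec:conv}

If Algorithm~\ref{alg} stops, it has found a $\mathcal B$-eigenpair. We therefore assume in this section that $g_k\ne0$ for all $k$, and put
\[
s_k:=\alpha_k\|d_k\|,\qquad r_k:=\frac{\|d_k\|}{\|g_k\|}\ge1 .
\]
By \eqref{eq:descent}, $1/r_k$ is the cosine of the angle between $d_k$ and $-g_k$. The acceptance test \eqref{eq:armijo} gives
\begin{equation}\label{eq:decrease}
\sigma_2s_k^2\le f(x_k)-f(x_{k+1}).
\end{equation}
As $f$ is bounded on $\mathbb B$, the values $f(x_k)$ decrease strictly to a limit $f^*$, and $s_k\to0$.

The following lemma says that the residual is at most a multiple of the step unless $r_k$ drops sharply.

\begin{lemma}\label{lem:key}
There is a constant $C>0$ such that
\begin{equation}\label{eq:key}
\|g_k\|\le C\,s_k\,\frac{r_k}{r_{k+1}},\qquad\forall k\ge0.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:taylor} and \eqref{eq:descent}, every $\alpha>0$ with $\alpha r_k^2\le(1-\sigma_1)/(L+\sigma_2)$ passes the test \eqref{eq:armijo}. Either $\alpha_k=\delta$ or $\alpha_k/\rho$ has failed the test. Since $r_k\ge1$, it follows that
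\begin{equation}\label{eq:step}
\alpha_kr_k^2\ge c:=\min\Big\{\delta,\ \frac{\rho(1-\sigma_1)}{L+\sigma_2}\Big\}.
\end{equation}
Take norms in \eqref{eq:dir}, divide by $\|g_{k+1}\|$, and use $\|y_k\|\le L\alpha_k\|d_k\|$ from \eqref{eq:lip}. With $C=1/c+2L$, we get
\[
r_{k+1}\le1+\frac{2\|y_k\|\,\|d_k\|}{\|g_k\|^2}\le1+2L\alpha_kr_k^2\le C\alpha_kr_k^2=\frac{C\,s_k\,r_k}{\|g_k\|}.\qedhere
\]
\end{proof}

The global convergence theorem of \citet{XLL23} follows at once.

\begin{theorem}\label{thm:main}
The iterates of Algorithm~\ref{alg} satisfy
\[
\liminf_{k\to\infty}\|F(x_k)\|=0.
\]
\end{theorem}

\begin{proof}
Since $r_k\ge1$ for all $k$, there are infinitely many $k$ with $r_{k+1}\ge r_k/2$. For these $k$, \eqref{eq:key} gives $\|g_k\|\le2Cs_k$, and $s_k\to0$.
\end{proof}

This completes the proof of the main theorem. The rest of the section draws stronger conclusions from Lemma~\ref{lem:key}.

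\begin{remark}
When the inequalities \eqref{eq:key} for the indices $0,\ldots,k-1$ are multiplied, the ratios telescope to $r_0/r_k\le1$, as $r_0=1$. The inequality of arithmetic and geometric means and \eqref{eq:decrease} then give
\[
\min_{0\le j<k}\|g_j\|^2\le C^2\Big(\prod_{j=0}^{k-1}s_j^2\Big)^{1/k}\le\frac{C^2}{k}\sum_{j=0}^{k-1}s_j^2\le\frac{C^2\,(f(x_0)-f^*)}{\sigma_2\,k}.
\]
So the method reaches $\|F(x_k)\|\le\epsilon$ within $O(\epsilon^{-2})$ iterations, without restarts. This is the order known for gradient descent on manifolds \citep{BAC19}.
\end{remark}

To treat all accumulation points, we use two classical inequalities.
\begin{itemize}
\item \emph{{\L}ojasiewicz's gradient inequality} \citep{Loj65,AMA05}. If $h$ is real analytic near $z\in\mathbb R^n$, then there are $\kappa>0$ and $\tau\in(0,1)$ such that $\|\nabla h(x)\|\ge\kappa|h(x)-h(z)|^\tau$ for all $x$ in an open neighborhood of $z$.
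\item \emph{Carleman's inequality} \citep[Theorem 334]{HLP52}. For positive numbers $a_0,a_1,\ldots$, we have $\sum_{k\ge0}(a_0a_1\cdots a_k)^{1/(k+1)}\le e\sum_{k\ge0}a_k$.
\end{itemize}
The usual {\L}ojasiewicz argument bounds the gradient by a multiple of the step at every iteration. Lemma~\ref{lem:key} provides such a bound in geometric mean, and Carleman's inequality makes this sufficient.

\begin{theorem}\label{thm:seq}
The pairs $(x_k,\lambda_k)$ of Algorithm~\ref{alg} converge to a $\mathcal B$-eigenpair $(x^*,\lambda^*)$ of $\mathcal A$, and $\{\lambda_k\}$ is decreasing.
\end{theorem}

\begin{proof}
Let $\Delta_k=f(x_k)-f^*$, a positive sequence decreasing to zero. The compact set $\{z\in\mathbb B\mid f(z)=f^*\}$ contains all accumulation points of $\{x_k\}$. Cover it by {\L}ojasiewicz neighborhoods of finitely many of its points. For all large $k$, the point $x_k$ lies in one of them and $\Delta_k\le1$. With the largest of the exponents and the smallest of the constants, \eqref{eq:onB} yields
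\begin{equation}\label{eq:loj}
\|g_k\|\ge\kappa\Delta_k^\tau
\end{equation}
for all large $k$. Since no $g_k$ vanishes, we can decrease $\kappa>0$ so that \eqref{eq:loj} holds for every $k$.

Put $a_k=s_k^2/\Delta_k^\tau$. By \eqref{eq:decrease},
\[
\sigma_2\sum_{k\ge0}a_k\le\sum_{k\ge0}\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^\tau}\le\int_0^{\Delta_0}t^{-\tau}\,dt<\infty .
\]
For $0\le j\le k$, \eqref{eq:loj} and \eqref{eq:key} give
\[
\kappa^2\Delta_k^\tau\le\kappa^2\Delta_j^\tau\le\frac{\|g_j\|^2}{\Delta_j^\tau}\le C^2a_j\,\frac{r_j^2}{r_{j+1}^2}.
\]
Taking the geometric mean over $j$ and using $r_0/r_{k+1}\le1$, we obtain
\[
\kappa^2\Delta_k^\tau\le C^2(a_0a_1\cdots a_k)^{1/(k+1)}.
\]
Hence $\sum_k\Delta_k^\tau<\infty$ by Carleman's inequality. By \eqref{eq:lip},
\[
\|x_{k+1}-x_k\|\le Ls_k=L\sqrt{a_k\Delta_k^\tau}\le\frac L2\,(a_k+\Delta_k^\tau),
\]
and the right-hand side is summable. Thus $\{x_k\}$ converges to some $x^*\in\mathbb B$, and $F(x^*)=0$ by Theorem~\ref{thm:main}. Finally, $\lambda_k=mf(x_k)$ decreases to $\lambda^*=\mathcal A(x^*)^m$.
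\end{proof}

\begin{remark}
In their experiments, \citet{XLL23} replace $\delta$ by the initial steplength
\[
\delta_k=\frac{|g_k^\top d_k|}{|d_k^\top\nabla^2h(x_k)d_k|}.
\]
Let us keep $\delta_k=\delta$ when the denominator vanishes. If $M>0$ bounds $\|\nabla^2h\|$ on $\mathbb B$, then $\delta_kr_k^2\ge\min\{\delta,1/M\}$ by \eqref{eq:descent}. So \eqref{eq:step} holds with $\min\{c,1/M\}$ in place of $c$. The initial steplength enters nowhere else, and all results of this section apply to this variant too.
\end{remark}

\section{Conclusion}\label{sec:conc}

We derived the global convergence of the FCG method from the one-step inequality \eqref{eq:key}, which comes from inserting the backtracking bound into the estimate for the PRP direction. Because this inequality telescopes under multiplication, it also gave an $O(\epsilon^{-2})$ iteration bound and led to the convergence of the whole sequence to a $\mathcal B$-eigenpair.

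\end{document}
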